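# Near-Optimal Lower Bounds for Heat and Matérn Kernels on Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat and Matérn kernels on the matchings of $2n$ points can be evaluated with $2^{O(\sqrt n)}$ arithmetic operations by an algorithm of Eremeev, Said and Borovitskiy. We show that this is optimal up to a logarithm in the exponent: under the counting exponential-time hypothesis, evaluation requires time $2^{\Omega(\sqrt n/\log n)}$. More generally, an error of $n^{-h}$ requires time $2^{\Omega(\sqrt h/\log h)}$ for $(\log n)^{2+\delta}\le h\le n$. Thus even $(\log n)^{3+\delta}$ correct digits cannot be obtained in polynomial time. With polynomially many digits, the bound persists at a prescribed lengthscale for the heat kernel, and in a narrow window around it for Matérn kernels. The proof rests on a congruence: modulo a suitable prime, the number of walks between two matchings counts the ways to group their alternating cycles into triples of equal total length.

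## 1 Introduction

A matching divides $2n$ points into $n$ pairs. There are $(2n-1)!!$ matchings, so a kernel defined through a Laplacian on this set is usable only if its symmetries can be exploited. Eremeev et al. (2026) did this for the heat and Matérn families. They expand the kernels in zonal spherical functions and compute these through zonal polynomials. The cost is polynomial in the number of partitions of $n$, which is $2^{\Theta(\sqrt n)}$. They point out that this remains super-polynomial.

One might expect a much faster method to exist. The Laplacian has only $O(n^2)$ distinct eigenvalues, so most terms of the expansion can be grouped together. Even hardness of the individual terms would not settle the matter, since other coefficients make the same terms add up to the delta kernel.

We prove that little further improvement is possible. Under the counting exponential-time hypothesis (#ETH), every algorithm for these kernels needs time $2^{\Omega(\sqrt n/\log n)}$. The bound also scales with the accuracy: error $n^{-h}$ costs $2^{\Omega(\sqrt h/\log h)}$, from $h=n$ down to polylogarithmic $h$.

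We start in Section 2 with walks on matchings. A walk splits into connected components, which can be pictured as surfaces. For suitable endpoints and a suitable prime $p$, all contributions vanish modulo $p$ except those in which every component is a projective plane with three faces. What remains counts the solutions of a 3-Partition instance. In Section 3, we encode the permanent of a sparse $N\times N$ matrix in such instances, with $O(N\log N)$ numbers of size $O(N\log N)$. In Section 4, we recover walk counts from kernel values and obtain the main results, Theorems 7 and 9. Finally, Section 5 discusses their sharpness and what remains open.

We know of no earlier lower bound for these kernels. The closest results concern characters of the symmetric group, whose hardness is also derived from partition problems (Hepler, 1994; Ikenmeyer et al., 2022). Exponential-time lower bounds for packing problems were given by Jansen et al. (2016) and Bringmann et al. (2026). Up to normalization, our walk counts are the twisted Hurwitz numbers of Burman and Fesler (2021) and Chapuy and Dołęga (2022). The picture in terms of surfaces comes from those works, although our proofs use no topology.

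### 1.1 Background

Let $\mathcal X_n$ be the set of matchings of $\{1,\dots,2n\}$. The union of $x,y\in\mathcal X_n$ consists of alternating cycles. The *size* of a cycle is half its length. The sizes form a partition $d(x,y)\vdash n$, called the generalized distance. We write $|\mu|$ for the sum of a partition, and $\mu\cup1^m$ for $\mu$ with $m$ parts equal to $1$ appended.

A *flip* takes two pairs of a matching and re-pairs their four points in one of the two other ways. The flip graph is $n(n-1)$-regular. Let $A$ be its adjacency matrix. The number of walks of length $r$ from $x$ to $y$ depends only on $\mu=d(x,y)$, and we denote it by
$$W_r(\mu)=A^r(x,y).$$

Each flip is induced by exactly two transpositions. Hence the Laplacian of the transposition Cayley graph of $S_{2n}$ acts on functions on $\mathcal X_n$ as $\Delta=2(n(n-1)I-A)$. The kernels of Eremeev et al. (2026) are $\exp(-\kappa^2\Delta/2)$ and $(2\nu/\kappa^2+\Delta)^{-\beta}$, normalized to have unit diagonal. Here $\beta=\nu$, or $\beta=\nu+n(n-1)/2$ with their dimension correction. Our results hold for both choices. Equivalently,
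$$
k_{\nu,\kappa}(x,y)=\frac{f(zA)(x,y)}{f(zA)(x,x)},\qquad
\begin{cases}
f(u)=e^u,\quad z=\kappa^2, & \nu=\infty,\\
f(u)=(1-u)^{-\beta},\quad z=\big(\nu/\kappa^2+n(n-1)\big)^{-1}, & \nu<\infty.
\end{cases}
\tag{1}
$$
Throughout, $\nu$ is a fixed positive rational number or $\infty$. The Taylor coefficients $f_j$ of $f$ are then positive rationals. Algorithms are deterministic, receive $x$, $y$ and a rational $\kappa^2$, and are allowed an additive error.

For a bipartite graph $G$, let $\operatorname{per}(G)$ be its number of perfect matchings. Computing it is #P-hard (Valiant, 1979). The hypothesis #ETH says that, for some $\varepsilon>0$, the satisfying assignments of 3-CNF formulas on $N$ variables cannot be counted in time $O(2^{\varepsilon N})$ (Dell et al., 2014). It follows from the usual exponential-time hypothesis. We use it through the following result.

**Fact** (Curticapean, 2018, Theorem 1.1 and Section 1.4). *Under #ETH, there are $\varepsilon,C>0$ such that $\operatorname{per}(G)$ cannot be computed in time $O(2^{\varepsilon N})$ for bipartite graphs with $N$ vertices and at most $CN$ edges.*

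After changing $\varepsilon$, we may assume that $G$ has maximum degree at most three. Indeed, replace a vertex of degree $d$ by a path $v_1u_1v_2\cdots u_{d-1}v_d$ and attach its $i$th edge to $v_i$. This preserves bipartiteness and $\operatorname{per}(G)$, and the new graph has $O(N)$ vertices.

## 2 Walks

In Section 2.1, we split walks into connected components and count the two kinds of components that matter. In Section 2.2, we combine these counts into a congruence.

### 2.1 Connected Walks

Call a walk $y_0,\dots,y_r$ *connected* if the graph $y_0\cup\dots\cup y_r$ on the $2n$ points is connected. Let $W^\circ_r(\mu)$ count the connected walks between two given matchings at generalized distance $\mu$.

For any walk, each component of this graph is a union of cycles of $y_0\cup y_r$, and each flip takes place inside one component. If $\mu$ has $\ell$ parts, it follows that
$$
W_r(\mu)=\sum_{\mathcal P}\ \sum_{\substack{(r_I)_{I\in\mathcal P}\\ \sum_I r_I=r}}\frac{r!}{\prod_I r_I!}\prod_{I\in\mathcal P}W^\circ_{r_I}(\mu_I).
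\tag{2}
$$
Here $\mathcal P$ runs over set partitions of $\{1,\dots,\ell\}$, and $\mu_I=(\mu_i)_{i\in I}$.

We call $|\mu|+\ell-r$ the *Euler characteristic* of the walk. Connected walks of characteristic two correspond to spheres.

**Lemma 1.** *Let $\mu\vdash n$ have $\ell$ parts. Then $W^\circ_r(\mu)=0$ if $n+\ell-r>2$. If $n+\ell-r=2$, then*
$$
W^\circ_r(\mu)=2^{\ell-1}\,r!\;n^{\ell-3}\prod_{i}\frac{\mu_i^{\mu_i}}{(\mu_i-1)!}.
\tag{3}
$$

*Proof.* This is Hurwitz's formula in the language of matchings. See Appendix A.1. ∎

Characteristic one corresponds to projective planes. We need only the case of three cycles and prime length, where the count factorizes modulo the length.

**Lemma 2.** *Let $a,b,c\ge2$ and suppose that $p=a+b+c+2$ is prime. Then*
$$W^\circ_p(a,b,c)\equiv-2(abc)^2\pmod p.$$

*Proof.* See Appendix A.2. Modulo $p$, it is enough to count sequences of transpositions that all move one given point. ∎

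### 2.2 Walks Modulo a Prime

Call $\mu$ *$B$-balanced* if, for some $w\ge1$, it has $3w$ parts with sum $wB$, each strictly between $B/4$ and $B/2$. Let $T(\mu)$ be the number of partitions of $\{1,\dots,3w\}$ into triples $I$ with $|\mu_I|=B$.

**Theorem 3.** *Let $p\ge7$ be prime, and let $\mu$ be $(p-2)$-balanced with $3w$ parts. For every multiple $m\ge0$ of $p$,*
$$
W_{wp}(\mu\cup1^m)\equiv(-2)^w\,w!\,\Big(\prod_i\mu_i^2\Big)\,T(\mu)\pmod p .
$$

*Proof.* We first remove the $m$ extra pairs. A relabeling of order $p$ that permutes them in cycles of length $p$, and fixes all other points, acts on the walks being counted. It fixes every walk that leaves these pairs untouched. It fixes no other walk, because the first flip touching them breaks only one or two of them. All nontrivial orbits have size $p$, so we may assume $m=0$.

Put $B=p-2$, and consider a term of (2) with $r=wp$ that is not divisible by $p$. All parts of $\mu$ are at least two, so every $r_I$ is positive. The multinomial coefficient multiplied by $r_I$ is divisible by $r$. Hence $p\mid r_I$ for every $I$, and there are at most $w$ blocks.

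Let $\chi_I=|\mu_I|+|I|-r_I$. By Lemma 1, $\chi_I\le2$. Suppose that $\chi_I=2$. If $|I|\le2$, then $r_I\le|\mu_I|<B<p$, which is impossible. If $|I|\ge3$, then (3) is divisible by $p$, since $r_I\ge p$ and all parts are smaller than $p$. Thus $\chi_I\le1$ for every block.

On the other hand,
$$\sum_I\chi_I=wB+3w-wp=w.$$
So there are exactly $w$ blocks, each with $r_I=p$ and $\chi_I=1$. This means $|\mu_I|+|I|=B+3$. By balance, the left side is below $B+2$ if $|I|\le2$ and above $B+4$ if $|I|\ge4$. Every block is therefore a triple with sum $B$.

For each of these $T(\mu)$ set partitions, the multinomial coefficient is $\prod_{j\le w}\binom{jp}{p}\equiv w!\pmod p$. Lemma 2 gives the remaining factors. ∎

## 3 Triple Partitions

The sum of the parts of $\mu$ determines the size of the matchings, so we need hard instances with few and small parts. Section 3.1 introduces an intermediate problem, and Section 3.2 encodes permanents in it.

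### 3.1 Layered Instances

**Definition.** A *layered instance* consists of nonempty sets of integers $V_0,\dots,V_L\subseteq[-M,M]$, called levels, and multisets $F_0,\dots,F_{L-1}$ of integers from $[-2M,2M]$, such that
$$
|V_j|=|F_{j-1}|+|F_j|\quad(0\le j\le L),\qquad \sum_j\sum_{v\in V_j}v=\sum_j\sum_{t\in F_j}t .
$$
Here $F_{-1}=F_L=\emptyset$. The *size* of the instance is $R=(2L+1)(4M+1)$. A *solution* is a perfect matching of the disjoint union of the levels in which every pair joins consecutive levels, and the sums of the pairs between $V_j$ and $V_{j+1}$ form the multiset $F_j$.

**Proposition 4.** *Given a layered instance of size $R$ and a prime $p\in(50R,100R]$, one can compute in time $\operatorname{poly}(R)$ a partition $\mu$ and integers $r,\gamma$, with $|\mu|,r\le100R^2$, such that the number of solutions is congruent to $\gamma W_r(\mu\cup1^m)$ modulo $p$ for every multiple $m\ge0$ of $p$.*

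*Proof.* See Appendix B.1. Every element of a level or of a multiset becomes one part of a balanced partition, and Theorem 3 applies. ∎

### 3.2 From Permanents to Layered Instances

An arbitrary sparse graph need not be describable by sums of small labels. We make it so by routing its edges through a switching network, a familiar device in size-efficient reductions (Polishchuk and Spielman, 1994). Only a bounded number of different sums then occur between any two consecutive levels.

**Proposition 5.** *Let $G$ be a bipartite graph with $N$ vertices on each side and no isolated vertices.*

1. *If $G$ has maximum degree at most three, then $\operatorname{per}(G)$ is the total number of solutions of a list of layered instances of a common size $R=O(N\log N)$. The list can be produced in time $2^{O(\log^2N)}$.*
2. *For any $G$, $\operatorname{per}(G)$ is the number of solutions of one layered instance of size $R=O(N^2)$, which can be produced in polynomial time.*

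*In both cases $R$ exceeds the number of edges, so $\operatorname{per}(G)<2^R$.*

*Proof.* See Appendix B.2. ∎

## 4 Lower Bounds

In Section 4.1, we recover walk counts from approximate kernel values. Section 4.2 derives the trade-off between time and accuracy, and Section 4.3 treats prescribed lengthscales.

### 4.1 From Kernels to Walks

By (1), the kernel is a ratio of two generating functions of walk counts. We do not know the denominator, but it can be recovered from the kernel at two adjacent matchings.

**Proposition 6.** *Let $n$ be sufficiently large in terms of $\nu$, let $1\le r\le n/20$, and let $\mu\vdash n$. Then $W_r(\mu)$ can be computed in time $\operatorname{poly}(n)$ from $40r$ kernel values on $\mathcal X_n$, each with error at most $n^{-20r}$. The values of $\kappa^2$ used have $O(\log n)$ bits and correspond to $z\le n^{-6}$.*

*Proof.* See Appendix C.1. ∎

### 4.2 Time and Accuracy

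Call $h:\mathbb N\to\mathbb N$ an *accuracy schedule* if it is nondecreasing, computable in time $\operatorname{poly}(n)$, and satisfies
$$(\log n)^{2+\delta}\le h(n)\le n,\qquad h(2n)\le2h(n)$$
for some $\delta>0$ and all large $n$. Examples are $n$, $\lceil n^\delta\rceil$ with $0<\delta<1$, and $\lceil(\log n)^{2+\delta}\rceil$.

**Theorem 7.** *Fix $\nu\in\mathbb Q_{>0}\cup\{\infty\}$.*

1. *Under #ETH, there is $c>0$ such that, for every accuracy schedule $h$, no algorithm computes $k_{\nu,\kappa}(x,y)$ on $\mathcal X_n$ with error at most $n^{-h(n)}$ in time*
$$O\big(2^{\,c\sqrt{h(n)}/\log h(n)}\big).$$
*This holds even if $\kappa^2$ has $O(\log n)$ bits.*
2. *For every $\delta>0$, computing $k_{\nu,\kappa}(x,y)$ with error at most $2^{-n^\delta}$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* Suppose we can evaluate the kernel with error $n^{-h(n)}$. Take a layered instance of sufficiently large size $R$ and a prime $p\in(50R,100R]$. Let $\mu,r$ be given by Proposition 4.

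Let $n_1$ be the least integer with $h(n_1)\ge2000R^2$. Then $n_1\ge2000R^2$, and the doubling condition gives
$$2000R^2\le h(n)\le8000R^2\qquad\text{for }n_1\le n\le2n_1.$$
Choose $n$ in this range with $n\equiv|\mu|\pmod p$. Since $20r\le h(n)\le n$, Proposition 6 computes $W_r(\mu\cup1^{n-|\mu|})$. This gives the number of solutions modulo $p$.

Do this for every instance from Proposition 5 and every prime in $(50R,100R]$. By the prime number theorem, the product of these primes exceeds $2^R$. The Chinese remainder theorem then yields $\operatorname{per}(G)$.

For part 1, use Proposition 5(1). Then $h(n)=O(N^2\log^2N)$, so $\sqrt{h(n)}/\log h(n)\le C'N$ for an absolute constant $C'$. Also $\log n\le h(n)^{1/(2+\delta)}=o(N)$. Hence both the number of kernel evaluations and the remaining work are $2^{o(N)}$. An algorithm as in the statement would compute $\operatorname{per}(G)$ in time $2^{cC'N+o(N)}$. For small $c$, this contradicts the Fact in Section 1.1.

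For part 2, assume $\delta\le1$, take $h(n)=\lceil n^{\delta/2}\rceil$, and use Proposition 5(2). Then $2^{-n^\delta}\le n^{-h(n)}$ for large $n$, and $n=\operatorname{poly}(N)$. The whole reduction runs in polynomial time. ∎

Taking $h(n)=n$ gives the bound $2^{\Omega(\sqrt n/\log n)}$. Taking $h(n)=\lceil(\log n)^{2+\delta/2}\rceil$ shows that, under #ETH, no polynomial-time algorithm produces $(\log n)^{3+\delta}$ correct digits after the point.

### 4.3 Prescribed Lengthscales

Proposition 6 uses short lengthscales. With more digits, essentially any lengthscale will do. Let $\kappa_n^2$ be positive rationals, computable in time $\operatorname{poly}(n)$, whose numerators and denominators are at most $\operatorname{poly}(n)$. Call $\kappa$ *admissible* if
$$
\kappa=\kappa_n\quad\text{for }\nu=\infty,\qquad\qquad \kappa_n^2\le\kappa^2\le(1+1/n)\,\kappa_n^2\quad\text{for }\nu<\infty .
$$

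**Proposition 8.** *There is a polynomial $b$ such that, for $\mu\vdash n$, the number $W_r(\mu)$ can be computed in time $\operatorname{poly}(n,r)$ from kernel values on $\mathcal X_n$ with admissible $\kappa$ and error at most $2^{-b(n)}$. The values of $\kappa^2$ used have $O(\log n)$ bits.*

*Proof.* See Appendix C.2. ∎

**Theorem 9.** *For every $\nu\in\mathbb Q_{>0}\cup\{\infty\}$ and every sequence $\kappa_n$ as above, there is a polynomial $b$ such that computing $k_{\nu,\kappa}(x,y)$ for admissible $\kappa$ with error at most $2^{-b(n)}$ is #P-hard. Under #ETH, there is $c>0$ such that this cannot be done in time $O(2^{c\sqrt n/\log n})$.*

*Proof.* Follow the proof of Theorem 7, using Proposition 8 in place of Proposition 6 and choosing $n\in[100R^2,200R^2]$ with $n\equiv|\mu|\pmod p$. ∎

## 4.4 Scope of the Two Theorems

Theorem 7 needs few digits but uses short lengthscales. Theorem 9 allows a prescribed lengthscale but needs many digits. Neither rules out fast evaluation to a few decimal places, so both are consistent with the truncation experiments of Eremeev et al. (2026).

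## 5 Discussion

In Section 5.1, we compare our bounds with upper bounds. In Section 5.2, we explain where the remaining logarithm comes from.

### 5.1 Sharpness

Without truncation, the algorithm of Eremeev et al. (2026) uses $2^{O(\sqrt n)}$ arithmetic operations. By Theorem 9, under #ETH the exponent $\sqrt n$ can be lowered by at most a factor $O(\log n)$. This applies to all algorithms, including those that never compute a zonal spherical function.

The dependence on $h$ in Theorem 7 is equally sharp at the lengthscales used in its proof. For $z\le n^{-6}$ and large $n$, the $j$th terms of the two series in (1) are at most $n^{-2j}$. It therefore suffices to count walks of length at most $h$. These visit only generalized distances with at least $n-h$ parts. Subtracting one from each part shows that there are $2^{O(\sqrt h)}$ such partitions. Dynamic programming over them achieves error $n^{-h}$ in time $2^{O(\sqrt h)}\operatorname{poly}(n)$.

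### 5.2 The Remaining Logarithm

A kernel value depends on $x$ and $y$ only through a partition of $n$, which carries $O(\sqrt n)$ bits. A cubic graph on $N$ vertices carries $\Theta(N\log N)$ bits. Any reduction in which a single partition determines the graph must therefore have $\sqrt n=\Omega(N\log N)$. Propositions 4 and 5 attain this size, so removing the logarithm would take a different kind of reduction.

**Open Problem.** *Can the heat kernel on matchings be evaluated to polynomially many digits in time $2^{o(\sqrt n)}$?*

## A Walks

### A.1 Proof of Lemma 1

For a walk $y_0,\dots,y_r$, let $c_i$ be the number of components of $\Gamma_i=y_0\cup\dots\cup y_i$, and let $\ell_i$ be the number of cycles of $y_0\cup y_i$. A flip changes $\ell_i$ by at most one. If it joins two components, it also joins two cycles. Hence $2c_i-\ell_i$ drops by at most one per step. It starts at $n$ and, for a connected walk, ends at $2-\ell$. Thus $r\ge n+\ell-2$.

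In the case of equality, every step either joins two components or splits a cycle. We show by induction that every $\Gamma_i$ is then bipartite. Suppose a step replaces $\{a,b\},\{c,d\}$ by $\{a,d\},\{c,b\}$. We need $a$ and $c$ to have the same color.

- If the step joins two components, arrange this by exchanging the colors in one of them if necessary.
- If the step splits a cycle, the four points occur on it in the order $a,b,\dots,c,d$. Then $a$ and $c$ are an even distance apart and have the same color.

The connected graph $\Gamma_r$ therefore has a unique unordered bipartition. It is one of the $2^{\ell-1}$ unordered bipartitions of $y_0\cup y_r$.

Fix one of these, with sides $P$ and $P'$. Identify a matching $y$ between $P$ and $P'$ with the permutation $a\mapsto y_0(y(a))$ of $P$, where $y(a)$ denotes the partner of $a$. Then $y_0$ is the identity and $y_r$ has cycle type $\mu$. Flips respecting the bipartition become multiplications by transpositions, and connected walks become transitive factorizations.

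By Hurwitz's formula (see Goulden and Jackson, 1997), a permutation of type $\mu$ has
$$r!\,n^{\ell-3}\prod_i\frac{\mu_i^{\mu_i}}{(\mu_i-1)!}$$
transitive factorizations into $r=n+\ell-2$ transpositions. This proves (3). ∎

### A.2 Proof of Lemma 2

Put $n=a+b+c=p-2$. In (2) with $r=p$, every $r_I$ in a nonzero term is positive. The terms with several blocks thus have multinomial coefficients divisible by $p$, and $W^\circ_p\equiv W_p$.

Let $x=\{\{1,2\},\dots,\{2n-1,2n\}\}$. Choose $y$ so that $x\cup y$ has cycles of sizes $a,b,c$, with the point $2n-1$ on the first.

**Reduction to one point.** We use the odd Jucys–Murphy elements
$$J_i=\sum_{u\le2i-2}(u\ \ 2i-1),\qquad 1\le i\le n,$$
which were applied to matchings by Zinn-Justin (2010) and Matsumoto (2011). They commute (Jucys, 1974), and they act on formal integer combinations of matchings.

Let $S=\sum_iJ_i$. Each flip of $x$ appears exactly once in $Sx$, so $Sx=Ax$. Since $A$ commutes with the action of $S_{2n}$, it follows that
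$$A^px=S^px\equiv\sum_iJ_i^px\pmod p.$$
For $i<n$, every matching in $J_i^px$ contains $\{2n-1,2n\}$, and $y$ does not. So only $J_n^p$ contributes. Reversing time, $W_p(a,b,c)$ is congruent to the number $Z$ of sequences of $p$ transpositions $(u\ \ 2n-1)$, $u\le2n-2$, that take $y$ to $x$.

**The possible moves.** Let $y'$ be the current matching. Call the cycle of $x\cup y'$ through $2n-1$ *active*. If its size is $t+1$, call $t$ the *height*. List its points as $v_0=2n-1,v_1,\dots,v_{2t+1}=2n$, with $\{v_{2j},v_{2j+1}\}\in y'$. There are three kinds of moves, similar to the entries of the Lax operator of Nazarov and Sklyanin (2013).

- *Join.* If $u$ lies on another cycle, of size $j$, that cycle is absorbed into the active one. There are $2j$ such choices for each cycle.
- *Split.* If $u=v_{2j}$ with $1\le j\le t$, a cycle of size $j$ is split off. There is one such choice for each $j$.
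- *Idle.* If $u=v_{2j+1}$ with $0\le j<t$, all sizes are unchanged. There are $t$ such choices.

The number of cycles must rise from $3$ to $n$ in $n+2$ moves. Hence
$$2\cdot\#\text{joins}+\#\text{idle moves}=5.$$
An inactive cycle changes only by being absorbed. Since $b,c\ge2$, both initially inactive cycles must be absorbed. So there are exactly two joins and one idle move. No cycle that is split off is absorbed again, so all of them have size one.

**Counting.** Apart from the idle move, the height follows a nonnegative path from $a-1$ to $0$, with unit steps down and two jumps up, by $b$ and by $c$. The joins contribute a factor $4bc$. The number of ways to insert the idle move is the sum of the heights of all vertices of the path.

Suppose the jump by $b$ comes first and starts at height $g$, and the jump by $c$ starts at height $g'$. Then $0\le g\le a-1$ and $0\le g'\le g+b$. The sum of the heights is
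$$\binom a2+(b+1)\Big(g+\frac b2\Big)+(c+1)\Big(g'+\frac c2\Big).$$
Let $Y_{b,c}$ be the total of this expression over $g,g'$, so that $Z=4bc\,(Y_{b,c}+Y_{c,b})$.

Put $s=b+c$ and $Q=a^2-a+s^2+s-bc$. Summing over $g'$ gives
$$2Y_{b,c}=\sum_{g=0}^{a-1}(g+b+1)\big(Q+b+g(b+s+3)\big).$$
Adding the same expression with $b$ and $c$ exchanged,
$$
\begin{aligned}
2(Y_{b,c}+Y_{c,b})
&=\sum_{g=0}^{a-1}\Big[(s+2)Q+s^2+s-2bc+g\big(2Q+(s+2)(2s+3)-2bc\big)+3(s+2)g^2\Big]\\
&=a\Big[(n+1)Q+s^2+s-(a+1)bc+(n+1)(a-1)(s+2)\Big].
\end{aligned}
$$
Modulo $p$ we have $n+1\equiv-1$ and $s+2\equiv-a$. The last bracket becomes
$$(-a^2+a+bc)-(a+1)bc+a(a-1)=-abc.$$
Thus $Z\equiv2bc\cdot a\cdot(-abc)=-2(abc)^2$. ∎

## B Triple Partitions

### B.1 Proof of Proposition 4

Put $B=p-2\ge40R$, $K=4M+1$ and $B_0=\lfloor0.3B\rfloor$. Let $w=\sum_j|F_j|$, so that $w\le L(2M+1)\le R$. The parts of $\mu$ are

- a *vertex part* $B_0+jK+v$ for each $v\in V_j$;
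- a *filler part* $B-2B_0-(2j+1)K-t$ for each copy of each $t\in F_j$.

The two conditions on a layered instance imply that there are $2w$ vertex parts and that all parts sum to $wB$. Vertex parts lie within $R\le B/40$ of $0.3B$, and filler parts lie within $R$ of $0.4B$. So $\mu$ is $B$-balanced, and every triple with sum $B$ contains exactly one filler.

Consider a triple coming from $v\in V_j$, $v'\in V_{j'}$ and $t\in F_i$. Its sum is
$$B+(j+j'-2i-1)K+(v+v'-t).$$
Since $|v+v'-t|<K$, this equals $B$ exactly when $j+j'=2i+1$ and $v+v'=t$.

We claim that in any partition into such triples, the fillers from $F_i$ are grouped with levels $i$ and $i+1$. Assume this for all smaller indices. Since $|V_j|=|F_{j-1}|+|F_j|$, the fillers from $F_0,\dots,F_{i-1}$ use up the levels $V_0,\dots,V_{i-1}$. A filler from $F_i$ therefore has $j,j'\ge i$, which forces $\{j,j'\}=\{i,i+1\}$.

A partition into triples is thus a solution together with an assignment of the copies of each filler to the pairs with that sum. Hence $T(\mu)$ equals the number of solutions times the product of the factorials of the multiplicities in the $F_j$.

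These multiplicities, the number $w$ and all parts of $\mu$ are smaller than $p$. All factors relating the number of solutions to the walk count in Theorem 3 are therefore known and invertible modulo $p$. Take $r=wp$, and let $\gamma$ be the inverse of their product. ∎

### B.2 Proof of Proposition 5

**Part 1.** Number both sides of $G$ by $0,\dots,N-1$. Let $2^m$ be the least power of two with $2^m\ge4N$, and put $s=2m-1$. Give each edge $e=uv$ positions
$$\pi_0(e)\in[4u,4u+3],\qquad \pi_s(e)\in[4v,4v+3],$$
so that both maps are injective.

By the theorem of Beneš (1965), every permutation of $\{0,\dots,2^m-1\}$ is a product of $s$ permutations, the $i$th of which changes only the binary digit of weight $\omega_i=2^{|m-i|}$. Such a product can be found in polynomial time. We obtain injective maps $\pi_0,\dots,\pi_s$ on the edges with
$$\pi_i(e)-\pi_{i-1}(e)=\epsilon_i(e)\,\omega_i,\qquad\epsilon_i(e)\in\{-1,0,1\}.$$

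Define tags $\theta(-1)=0$, $\theta(0)=1$ and $\theta(1)=3$. The equation $\theta(\epsilon')+\theta(\epsilon'')=2\theta(\epsilon)$ holds only when $\epsilon'=\epsilon''=\epsilon$.

The outer levels are $V_0=\{-28u\}$ and $V_{2s+1}=\{28v\}$, where $u$ and $v$ run over the two sides. For $1\le i\le s$, with $e$ running over the edges, put
$$
V_{2i-1}=\{7\pi_{i-1}(e)+\theta(\epsilon_i(e))\},\qquad V_{2i}=\{-7\pi_i(e)+\theta(\epsilon_i(e))\}.
$$
Form a graph $G'$ by joining an element of $V_j$ to an element of $V_{j+1}$ whenever their sum lies in $\Sigma_j$, where
$$
\Sigma_0=[0,27],\qquad
\Sigma_{2i-1}=\{-7\epsilon\omega_i+2\theta(\epsilon):\epsilon=0,\pm1\},\qquad
\Sigma_{2i}=[0,6]\ \ (0<i<s),\qquad
\Sigma_{2s}=[-21,6].
$$
Two tags sum to at most six, so division by seven separates positions from tags. The edges of $G'$ are then as follows.

- A vertex in an outer level is adjacent exactly to the elements coming from its incident edges.
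- Suppose $e$ in level $2i-1$ is adjacent to $e'$ in level $2i$. The tags force $\epsilon_i(e)=\epsilon_i(e')=\epsilon$. The positions then give $\pi_i(e')=\pi_{i-1}(e)+\epsilon\omega_i=\pi_i(e)$, so $e=e'$.
- Suppose $e$ in level $2i$ is adjacent to $e'$ in level $2i+1$, with $0<i<s$. Then $\pi_i(e)=\pi_i(e')$, so $e=e'$.

Conversely, elements coming from the same edge in consecutive levels are adjacent. So $G'$ is $G$ with $2s$ vertices inserted on every edge. As this number is even, $\operatorname{per}(G')=\operatorname{per}(G)$.

Classify the perfect matchings of $G'$ by their multisets of sums $(F_0,\dots,F_{2s})$. Each class is the solution set of a layered instance with $L=2s+1$ and $M=7\cdot2^m$, so $R=O(N\log N)$.

Each $F_j$ is supported on $\Sigma_j$, which contains at most $28$ integers, and has multiplicities at most $3N$. There are at most $(3N+1)^{28L}=2^{O(\log^2N)}$ such tuples. We list those that satisfy the two conditions in the definition of a layered instance.

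**Part 2.** Number both sides by $1,\dots,N$, let $E$ be the edge set, and put $Q=N+1$. Take
$$
V_0=\{1,\dots,N\},\qquad V_1=\{Qv-u:uv\in E\},\qquad V_2=-V_1,\qquad V_3=\{Q,2Q,\dots,NQ\}.
$$
Let $F_0=V_3$ and $F_2=V_0$, and let $F_1$ consist of $|E|-N$ zeros. This is a layered instance with $L=3$ and $M=NQ$.

Reducing modulo $Q$ shows that $u\in V_0$ can be paired only with some $Qv-u$. The sums form $F_0$ exactly when the edges $uv$ chosen in this way are a perfect matching of $G$. The rest of the solution is then forced. The remaining elements of $V_1$ are paired with their negatives, and each remaining $u-Qv\in V_2$ is paired with $Qv\in V_3$. These last sums form $F_2$, as required. ∎

## C Kernels

### C.1 Proof of Proposition 6

Fix $x,y$ and expand the right side of (1) as $g(z)=\sum_jg_jz^j$. We first compute $g_0,\dots,g_r$ exactly.

**Integrality.** Let $q$ be the denominator of $\nu$, with $q=1$ for the heat kernel. Then $q^jj!f_j$ is an integer. After substituting $qz$ for $z$, the numerator and denominator of (1) have integer derivatives of all orders at zero, and the denominator has constant term one. By the Leibniz rule and induction, $q^jj!g_j\in\mathbb Z$.

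**Interpolation.** For large $n$ and complex $|z|\le n^{-5}$,
$$\|f(zA)-I\|\le f(n^{-3})-1\le\tfrac12 .$$
Hence $|g(z)|\le3$ on this disk, and Cauchy's estimate gives $|g_j|\le3n^{5j}$.

Put $K=20r\le n$, and request the kernel at $z=in^{-7}$ for $i=1,\dots,K$. By (1), these points correspond to positive rationals $\kappa^2$ with $O(\log n)$ bits. The polynomial
$$P(u)=\sum_{j<K}g_jn^{-7j}u^j$$
satisfies $|P(i)-g(in^{-7})|\le6n^{-K}$. So we know $P(1),\dots,P(K)$ with error at most $7n^{-K}$.

The absolute values of the coefficients of the $i$th Lagrange polynomial for the nodes $1,\dots,K$ sum to at most $K(K+1)\binom{K-1}{i-1}$. Their total over $i$ is at most $4^K$. Interpolation therefore gives the coefficients of $P$ with error at most $7\cdot4^Kn^{-K}$.

For $j\le r$ and $n\ge q$, we have $n^{7j}q^jj!\le n^{9r}$. The integer $q^jj!g_j$ is thus known with error at most $7\cdot4^{20r}n^{-11r}$. This is below $1/2$ for large $n$, so rounding recovers it.

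**Normalization.** Carry this out for two adjacent matchings, and call the resulting series $\tilde g$. Write $C_j=W_j(1^n)$. Removing the last step of a closed walk gives $C_{j+1}=n(n-1)W_j(2,1^{n-2})$. Hence
$$\sum_jf_jC_{j+1}z^j=n(n-1)\,\tilde g(z)\sum_jf_jC_jz^j.$$
Starting from $C_0=1$, comparison of coefficients determines $C_1,\dots,C_r$.

Finally, carry it out for a pair with $d(x,y)=\mu$. The coefficient of $z^r$ in $g(z)\sum_jf_jC_jz^j$ is $f_rW_r(\mu)$. ∎

### C.2 Proof of Proposition 8

We use the following standard facts (Macdonald, 1995, Section VII.2; Diaconis and Holmes, 2002). Functions on $\mathcal X_n$ decompose into irreducible subspaces indexed by $\rho\vdash n$, with dimensions $d_{2\rho}$ given by the hook length formula. The corresponding orthogonal projectors have entries $d_{2\rho}\phi_\rho(d(x,y))/|\mathcal X_n|$, where $\phi_\rho$ is the zonal spherical function. The number $2^nn!\,\phi_\rho(\mu)$ is a sum of character values of $S_{2n}$, and so is an integer. On the subspace $\rho$, the matrix $A$ acts by the integer $\sum_{(i,j)\in\rho}(2j-i-1)$. Moreover,
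$$
\phi_\rho((n))=\frac1{2^{n-1}(n-1)!}\prod_{(i,j)\in\rho\setminus\{(1,1)\}}(2j-i-1).
\tag{4}
$$

Put $D=2n(n-1)$. For $0\le j\le D$, let $E_j$ be the projector onto the eigenspace of $n(n-1)I-A$ with eigenvalue $j$, which may be zero. For $d(x,y)=\mu$, the numbers $m_j(\mu)=(2n)!\,E_j(x,y)$ are integers of absolute value at most $(2n)!$. Since
$$W_r(\mu)=\frac1{(2n)!}\sum_jm_j(\mu)\,\big(n(n-1)-j\big)^r,$$
it suffices to find these integers.

**Normalization.** Let $\Psi(j)=e^{-\kappa^2j}$ for the heat kernel, and $\Psi(j)=(s+j)^{-\beta}$ with $s=\nu/\kappa^2$ for Matérn kernels. Put $U(\mu)=\sum_jm_j(\mu)\Psi(j)$. Writing $k(\mu)$ for the kernel value, we have
$$U(\mu)=U((n))\,\frac{k(\mu)}{k((n))}.$$

The product (4) vanishes when $\rho$ contains the cell $(3,2)$. Only $O(n^2)$ partitions avoid this cell, so all $m_j((n))$ can be computed in polynomial time.

Two matchings at generalized distance $(n)$ are joined by a walk of length $n-1$. Hence, by (1),
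$$k((n))\ge\frac{f_{n-1}z^{n-1}}{f(zn(n-1))}\ge2^{-\operatorname{poly}(n)}.$$
Kernel values with polynomially many digits therefore give $U(\mu)$ to any desired polynomial number of digits.

**Matérn kernels.** Take equally spaced points $s_i=s_0+i\eta$, $0\le i\le D$, spanning the admissible range of $s$. The numbers $s_0$ and $\eta$, and their inverses, are at most $\operatorname{poly}(n)$. The corresponding values of $U(\mu)$ give a linear system for the $m_j(\mu)$, with matrix $[(s_i+j)^{-\beta}]$.

Write $(s+j)^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-st}e^{-jt}\,dt$. The integral Cauchy–Binet formula and Vandermonde's formula express the determinant as
$$
\Gamma(\beta)^{-D-1}\int_{0<t_0<\dots<t_D}\ \prod_it_i^{\beta-1}e^{-s_0t_i}\prod_{i<j}(e^{-\eta t_i}-e^{-\eta t_j})(e^{-t_i}-e^{-t_j})\,dt .
$$
The integrand is positive. On the box $t_i\in[i+1,i+3/2]$, each of its $O(D^2)$ factors is at least $2^{-\operatorname{poly}(n)}$. So the determinant is at least $2^{-\operatorname{poly}(n)}$, while the entries are at most $2^{\operatorname{poly}(n)}$. By Cramer's rule, polynomially many digits suffice to solve the system and round to the integers $m_j(\mu)$.

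**The heat kernel.** Here we have just one number $U(\mu)$. Following the idea of Kannan et al. (1988), we recover its coefficients by lattice reduction and a transcendence measure.

Nesterenko and Waldschmidt (1996, Theorem 4) proved the following. If a nonzero $Q\in\mathbb Z[X]$ has degree at most $d$, and the absolute values of its coefficients sum to at most $\Lambda\ge3$, then
$$|Q(e)|\ge\exp\big(-1.3\cdot10^5\,d^2(\log\Lambda+d)\big).$$

Write $\kappa^2=u/v$. For a nonzero integer vector $(a_0,\dots,a_D)$ with $\sum|a_j|\le\Lambda$, put $P(X)=\sum_ja_jX^{u(D-j)}$, and define $Q$ by
$$Q(X^v)=\prod_{\zeta^v=1}P(\zeta X).$$
Then $Q$ is a nonzero integer polynomial of degree at most $uD$, and its absolute coefficients sum to at most $\Lambda^v$. At $X=e^{1/v}$, each factor has absolute value at most $\Lambda e^{uD/v}$. Since $u,v\le\operatorname{poly}(n)$, we obtain
$$
\Big|\sum_ja_je^{-\kappa^2j}\Big|\ge\exp\big(-\operatorname{poly}(n,\log\Lambda)\big).
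\tag{5}
$$

Let $C$ be a large integer, chosen below. Compute integers $c_j$ and $c_*$ within distance one of $Ce^{-\kappa^2j}$ and $CU(\mu)$, respectively. Consider the lattice generated by the vectors $(\mathbf e_j,c_j)\in\mathbb Z^{D+2}$, where $\mathbf e_0,\dots,\mathbf e_D$ is the standard basis of $\mathbb Z^{D+1}$. Its point with coefficients $m_j(\mu)$ lies within $3(D+1)(2n)!$ of the target $(\mathbf 0,c_*)$.

The algorithm of Babai (1986) finds, in polynomial time, a lattice point whose distance to the target is at most $2^{(D+1)/2}$ times the minimum. Let $a_j$ be the differences between its coefficients and the $m_j(\mu)$. The two lattice points are within $H=2^{D+3}(D+1)(2n)!$ of each other. Hence
$$|a_j|\le H,\qquad\Big|\sum_ja_je^{-\kappa^2j}\Big|\le\frac{(D+2)H}{C}.$$
By (5), a suitable $C=2^{\operatorname{poly}(n)}$ forces every $a_j$ to vanish. The algorithm therefore returns exactly the integers $m_j(\mu)$. ∎
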